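\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the A Posteriori Clusterability Criterion
for $k$-Means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek gave conditions on the gaps between clusters under which
$k$-means++ finds the optimal clustering with high probability, so that
clusterability can be decided from the output of the algorithm.
We give a short, self-contained proof of this theorem. It treats optimal
centres and random seeds alike, and the triangle inequality replaces both
the case analysis and the plane geometry of the original argument.
A single run succeeds with probability at least $1-1/k^2$, whatever the
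cluster sizes.

The same method proves recovery when only the cores of the clusters are
widely separated. An example shows that in this variant the recovered
clustering need not be the global optimum.
\end{abstract}

\section{Introduction}

Minimising the $k$-means cost is NP-hard, yet simple heuristics often do
well on data with a pronounced cluster structure. Clusterability conditions
are meant to explain this. As Ben-David \cite{BD} stressed, most of them
refer to the unknown optimal clustering, so a user cannot tell whether they
hold.

K{\l}opotek \cite{K} proposed a condition that can be read off a computed
partition. His main result \cite[Theorem 1]{K} says that repeated runs of
$k$-means++ will very probably find a partition meeting the condition if one
exists. Failure to find one is then evidence that there is none. A variant
\cite[Theorem 5]{K} allows points in the gaps between clusters. The original
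proof, partly contained in \cite{KK}, has three components:
\begin{itemize}
\item global optimality, obtained by cutting each cluster into $k$ pieces
along a competing partition and distinguishing cases according to where the
largest pieces go;
\item stability of the $k$-means iteration, obtained by projecting onto a
plane and studying tangents to circles;
\item an estimate of the probability that each cluster receives a seed,
made separately for equal and for unequal cluster sizes.
\end{itemize}

We replace the first two components by one observation: any $k$ centres
that lie near the $k$ clusters induce exactly these clusters. Optimal
centres lie near the clusters by averaging, and the seeds of $k$-means++
usually do so by a union bound. The pieces of a competing partition never
have to be examined.

This paper contributes the following.
\begin{itemize}
\item A proof of the main theorem, global optimality included, under the
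original gap conditions and without appeal to any outside result
(Theorem \ref{th:main}). The number of runs does not depend on the cluster
sizes, and the optimum is shown to be unique.
\item A proof of the core variant by the same method
(Theorem \ref{th:core}).
\item Counterexamples to two intermediate claims of \cite{K}, which explain
why these are not reproved here. They are the numerical estimate for a
single run (Section \ref{sec:basic}) and global optimality in the core
variant (Section \ref{sec:coremin}).
\end{itemize}

Section \ref{sec:previous} reviews earlier work and recalls the algorithm.
Section \ref{sec:basic} contains the main theorem and its whole proof.
Sections \ref{sec:smaller}--\ref{sec:core} deal with cores.
Sections \ref{sec:discussion} and \ref{sec:conclusions} comment on the
results.

\section{Clusterability in previous work}\label{sec:previous}

Ostrovsky et al.\ \cite{ORSS} analysed seeding by squared distances on data
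whose optimal cost drops sharply between $k-1$ and $k$ clusters. They showed
that the seeds tend to fall into the cores of distinct optimal clusters.
Arthur and Vassilvitskii \cite{AV} introduced $k$-means++ and bounded its
expected cost on arbitrary data. Our seeding estimates compare the weights
of seeded and unseeded clusters, as do \cite{ORSS} and \cite{K}. Bounding
the weight of a seeded cluster by identity (\ref{eq:centroid}) below follows
\cite{AV}.

That a cheap solution must place a centre near every cluster is a standard
idea; see \cite{ORSS,KuKa,AS}. K{\l}opotek \cite{Keasy} used it, with a case
distinction between close and remote centres, to obtain optimality for
clusters of equal size and a common radius. In \cite{Kwide} he gave a short
optimality argument that requires all distances between clusters to exceed
$\sqrt{2Q}$, where $Q$ is the cost of the partition. The conditions of
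\cite{K} do not imply this, since replicating the data points increases $Q$
and leaves those conditions unchanged.

Li et al.\ \cite[Corollary 3.2]{LLLSW} certify unique optimality under a
proximity condition that is weaker than the one in Section \ref{sec:basic}.
Their result therefore covers the optimality assertion of
Theorem \ref{th:main}, but its proof goes through semidefinite programming
duality. Lemma \ref{lem:near} below is folklore. The tools used here are thus
familiar, and our point is that they suffice for the whole theorem of
\cite{K}, with its constants and for all cluster sizes.

We now fix notation. Let $k\ge2$. The data set $X$ consists of $n$ points of
$\mathbb R^d$, repetitions allowed, at least $k$ of them distinct. For a
partition $\C=\{C_1,\dots,C_k\}$ of $X$ into nonempty clusters, let
$n_i=|C_i|$, let $\mu_i$ be the centroid of $C_i$, and put
\[
\rho_i=\max_{x\in C_i}\|x-\mu_i\|,\qquad
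Q_i=\sum_{x\in C_i}\|x-\mu_i\|^2,\qquad
Q(\C)=\sum_{i=1}^k Q_i .
\]
Write $m=\min_i n_i$ and $M=\max_i n_i$. Expanding the square gives, for
every point $z$,
\begin{equation}\label{eq:centroid}
\sum_{x\in C_i}\|x-z\|^2=Q_i+n_i\|z-\mu_i\|^2 .
\end{equation}
Given a finite set $Z$ of centres, the \emph{weight} of a point $x$ is
$\dist(x,Z)^2$, and $\Phi(Z)$ denotes the total weight of $X$.

The \textbf{$k$-means} iteration assigns each point to a nearest centre,
moves each centre to the centroid of its points, and repeats until the
assignment stops changing. A run of \textbf{$k$-means++} starts this
iteration from $k$ random seeds. The first seed is uniform in $X$. Each
further seed is drawn from $X$ with probability proportional to its weight
with respect to the earlier seeds. Different runs are independent.

\section{The basic clusterability criterion}\label{sec:basic}

In this section $r_i=\rho_i$ is the radius of the ball about $\mu_i$ that
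encloses $C_i$. The largest radius and the smallest gap between balls are
\begin{equation}\label{eq:rg}
r=\max_i r_i,\qquad
g=\min_{i\ne j}\bigl(\|\mu_i-\mu_j\|-r_i-r_j\bigr).
\end{equation}

\begin{definition}\label{def:sep}
The partition $\C$ is \emph{separated} if $g>0$ and
\begin{align}
g^2&\ge k r^2\,\frac{M+n}{m},\label{eq:gapA}\\
g^2&\ge k^2r^2\,\frac{n(n+n_i+n_j)}{n_in_j}
\qquad\text{for all } i\ne j.\label{eq:gapB}
\end{align}
The data set is \emph{well-clusterable} if it has a separated partition.
\end{definition}

These inequalities are formulas (2) and (3) of \cite{K}, squared. They can
be checked for a given partition with $O(nd+k^2d)$ operations. The
definition of well-clusterability in \cite{K} also lists optimality and
recoverability. We assume only the gaps and derive the rest.

\begin{theorem}[{cf.\ \cite[Theorem 1]{K}}]\label{th:main}
\mbox{}
\begin{enumerate}
\item[(i)] A separated partition $\C$ is the unique minimiser of $Q$ among
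partitions into $k$ clusters. A run of $k$-means++ returns it with
probability at least $1-k^{-2}$. Hence the cheapest output of $R$ runs is
$\C$ with probability at least $1-\beta$, where $\beta=k^{-2R}$.
\item[(ii)] Reject the data if none of $R$ runs returns a separated
partition. Data that are not well-clusterable are always rejected, and
well-clusterable data are rejected with probability at most $\beta$. If the
data are random and are well-clusterable with prior probability $\pi<1$,
then
\[
\Pr(\text{well-clusterable}\mid\text{rejected})\le\beta\,\frac{\pi}{1-\pi}.
\]
\end{enumerate}
\end{theorem}

The proof in \cite{K} assumes $\pi\le1/2$, in which case the last bound is
at most $\beta$. For the confidence level of $95\%$ used there, three runs
always suffice, and one run suffices when $k\ge5$.

We first put the hypothesis into a simpler form and record the only
geometric fact that we need.

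\begin{lemma}\label{lem:gap}
If $g>0$ and (\ref{eq:gapB}) holds, then $mg^2>k^3(n+m)r^2$.
\end{lemma}

\begin{proof}
We may assume $r>0$. Apply (\ref{eq:gapB}) to the two smallest sizes,
$m\le m_2$. From $n\ge m+(k-1)m_2$ we get $n+m+m_2\ge km_2+2m$ and
$n/m_2>k-1\ge k/2$. Therefore
\[
\frac{mg^2}{k^2r^2}\ge\frac{n(n+m+m_2)}{m_2}
\ge kn+2m\,\frac{n}{m_2}>k(n+m).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
Let $\C$ be any partition, and let the points $z_1,\dots,z_k$ satisfy
\begin{equation}\label{eq:near}
\|\mu_i-\mu_j\|>2\rho_i+\|z_i-\mu_i\|+\|z_j-\mu_j\|
\qquad\text{for all } i\ne j.
\end{equation}
Then each $x\in C_i$ is strictly closer to $z_i$ than to $z_j$ for
$j\ne i$. Started from these points, $k$-means produces $\C$ in its first
assignment and returns $\C$.
\end{lemma}

\begin{proof}
By the triangle inequality,
\[
\|x-z_j\|\ge\|\mu_i-\mu_j\|-\rho_i-\|z_j-\mu_j\|
>\rho_i+\|z_i-\mu_i\|\ge\|x-z_i\|.
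\]
The update moves each $z_i$ to $\mu_i$. This preserves (\ref{eq:near}), so
the next assignment is $\C$ again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\delta=r\sqrt{n/m}$. By Lemma \ref{lem:gap},
\[
(2r+2\delta)^2\le8(r^2+\delta^2)=8r^2(n+m)/m<g^2 .
\]
Thus $\|\mu_i-\mu_j\|>2r_i+(r_i+\delta)+(r_j+\delta)$ for $i\ne j$. It
follows that \emph{Lemma \ref{lem:near} applies whenever each $z_i$ is
within distance $\delta$ of some point of $C_i$.}

\smallskip
\emph{Optimality.} Let $\mathcal S$ be a partition into $k$ clusters with
$Q(\mathcal S)\le Q(\C)$, and let $Z$ be the set of its centroids. Then
\[
\Phi(Z)\le Q(\mathcal S)\le Q(\C)\le nr^2=m\delta^2 .
\]
Each $C_i$ has at least $m$ points, so one of them is within $\delta$ of
some $z_i\in Z$. By Lemma \ref{lem:near} the $z_i$ are distinct, so they
exhaust $Z$, and $z_i$ is the unique nearest centre of every point of $C_i$.
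Now (\ref{eq:centroid}) gives $\Phi(Z)\ge Q(\C)$, whence
$\Phi(Z)=Q(\mathcal S)$. This equality says that $\mathcal S$ assigns every
point to its nearest centre. So $\mathcal S=\C$.

\smallskip
\emph{Recovery.} By Lemma \ref{lem:near}, a run returns $\C$ if its seeds
fall into distinct clusters. Suppose that they have done so up to now, and
that $u$ clusters are still unseeded, $1\le u\le k-1$. By
(\ref{eq:centroid}), a seeded cluster $C_i$ has weight at most $2n_ir^2$. An
unseeded cluster has weight at least $mg^2$. By Lemma \ref{lem:gap}, the next
seed therefore falls into a seeded cluster with probability at most
$2nr^2/(umg^2)\le2/(uk^3)$. The run fails with probability at most
\[
\frac{2}{k^3}\sum_{u=1}^{k-1}\frac1u
\le\frac{2}{k^3}\Bigl(1+\frac{k-2}{2}\Bigr)=\frac1{k^2}.
\]
Independence of the runs completes the proof of (i).

\smallskip
\emph{Rejection.} If no separated partition exists, none can be returned.
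If one exists, all $R$ runs miss it with probability at most $\beta$. For
random data this gives $\Pr(\text{rejected})\ge1-\pi$ and
$\Pr(\text{well-clusterable and rejected})\le\beta\pi$. Dividing proves (ii).
\end{proof}

\paragraph{Remark on the failure probability.}
In the course of the proof in \cite{K}, the success probability of one run
is bounded below by $\bigl(A/(A+(k-1)M)\bigr)^{k-1}$, where
$A=k^2n(2+n/m)$. This tends to $1$ as $n/m\to\infty$. The derivation charges
only $r^2$ to each point of a seeded cluster, and it evaluates
(\ref{eq:gapB}) as though two clusters had size $m$. The resulting bound is
false in general.

To see this, take $k=2$ on the real line. Let $C_1$ consist of $M/2$ points
at each of $\pm1$. Let $C_2$ be the single point $1+g$, where $g^2=8n^2/M$
and $n=M+1$. This partition is separated. As $M\to\infty$, the first seed
lies in $C_1$ with probability tending to $1$. The two clusters then have
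weights $2M$ and $(8+o(1))M$. So with probability tending to $1/5$ the seeds
are $-1$ and $1$. In that case the iteration stops at the centres $-1$ and
$1+g/(M/2+1)=1+o(1)$, with $C_1$ split. For $k=2$, our failure bound $1/4$
thus cannot be lowered below $1/5$.

\section{Clusters with smaller gaps}\label{sec:smaller}

The second criterion of \cite{K} asks for wide gaps only between the central
parts of the clusters. Fix $\fp\in[0,1)$ and put
$\lambda=(1+\fp)/(1-\fp)$. From now on, $r_i$ is the least radius for which
the \emph{core} $K_i=\{x\in C_i:\|x-\mu_i\|\le r_i\}$ satisfies
\begin{equation}\label{eq:share}
\sum_{x\in K_i}\|x-\mu_i\|^2\ge(1-\fp)\,Q_i .
\end{equation}
Taking the least radius makes the cores computable by sorting; the proofs
work for any radii satisfying (\ref{eq:share}). The numbers $r$ and $g$ are
given by (\ref{eq:rg}) with these radii.

\begin{definition}\label{def:core}
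The partition $\C$ is \emph{core-separated} if $g>0$, inequalities
(\ref{eq:gapA}) and (\ref{eq:gapB}) hold with $\lambda r^2$ in place of
$r^2$, and
\begin{equation}\label{eq:small}
\|\mu_i-\mu_j\|>2\rho_i+r_i+r_j\qquad\text{for all } i\ne j.
\end{equation}
\end{definition}

The cardinalities in the gap formulas are those of the cores in Section 6
of \cite{K}, while its Section 7 calls them cardinalities of clusters. We
allow either reading. Outside these formulas, $n_i$, $n$ and $m$ always
count whole clusters.

Condition (\ref{eq:small}) is the small gap between whole clusters. It is a
standing assumption of \cite{K}, made in Definition 2 and at the start of
Section 6 and used in the proof of Theorem 5. There the centres must be at
least $2\max(\rho_i,\rho_j)+2\max(r_i,r_j)$ apart. We read that requirement
as strict, which excludes ties in the assignment step and agrees with the
convention of \cite{KK} that a cluster lies in the interior of its ball. It
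then implies (\ref{eq:small}).

A core consists of the points nearest to $\mu_i$, so its share of the points
of $C_i$ is at least its share of $Q_i$. (If $Q_i=0$, then $K_i=C_i$.) Hence
(\ref{eq:share}) gives
\begin{equation}\label{eq:count}
|K_i|\ge(1-\fp)\,n_i,\qquad |K_i|\,r^2\ge(1-\fp)\,Q_i .
\end{equation}

\section{Cores and the global $k$-means minimum}\label{sec:coremin}

Theorem 4 of \cite{K} asserts that wide gaps between cores make the
partition a global minimum of $Q$. This can fail for $\fp>0$, even when the
small gap is present.

Take $k=2$ and $\fp=1/10$ on the real line. Let $C_1$ have $1\,440\,000$
points at each of $\pm1$ and one point at each of $\pm400$. Let $C_2$ have
$25$ points at each of $D\pm1$. The points at $\pm1$ carry exactly $9/10$ of
$Q_1=3\,200\,000$. So $r_1=r_2=1$ and $g=D-2$. Under either way of counting,
the gap formulas with the factor $\lambda=11/9$ hold as soon as
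$g^2\ge564\,000$.

For $D=803$ we have $g^2=641\,601$ and $D>2\cdot400+2$, so the partition is
core-separated. Now move the point $400$ from $C_1$ to $C_2$. This lowers
$Q_1$ by at least $400^2=160\,000$ and raises $Q_2$ by
$\frac{50}{51}\cdot403^2<159\,225$. The partition is therefore not optimal.
(The argument in \cite{K} bounds the variance of a piece of a core by the
squared distance from its centroid to the cluster centroid. This fails here
when the piece is the whole core. The term concerned vanishes for $\fp=0$.)

The same data show that the small gap cannot be omitted from
Definition \ref{def:core}. For $D=790$ the gap formulas still hold, because
$g^2=620\,944$. But the point $400$ is now nearer to $\mu_2$ than to
$\mu_1$, so $k$-means never stops at this partition.

Optimality does hold if $2\delta'$ is added to the right-hand side of
(\ref{eq:small}), where $\delta'=\sqrt{Q(\C)/\min_i|K_i|}$. Indeed,
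$\Phi(Z)\le Q(\C)$ puts some $z_i\in Z$ within $\delta'$ of a point of each
$K_i$. Then (\ref{eq:near}) holds, and the optimality argument of
Section \ref{sec:basic} ends as before. Recovery, to which we now turn, does
not need this stronger condition.

\section{The core based clusterability criterion}\label{sec:core}

\begin{theorem}[{cf.\ \cite[Theorem 5]{K}}]\label{th:core}
Let $s=e^{-2/k}(1-\fp)^k$ and $\beta=(1-s)^R$.
\begin{enumerate}
\item[(i)] A run of $k$-means++ returns a given core-separated partition
$\C$ with probability at least $s$. Hence $\C$ is among the outputs of $R$
runs with probability at least $1-\beta$.
\item[(ii)] Theorem \ref{th:main}(ii) holds with this $\beta$ when
``separated'' is replaced by ``core-separated'', both in the test and in the
meaning of ``well-clusterable''.
\end{enumerate}
\end{theorem}

Thus any $R\ge e\,(1-\fp)^{-k}\ln(1/\varepsilon)$ gives
$\beta\le\varepsilon$. In view of Section \ref{sec:coremin}, the output of
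every run should be tested, and not only the cheapest one.

\begin{proof}
Let $n'$ and $m'$ be the sum and the minimum of the cardinalities used in
the gap formulas. Under either reading, $n'\ge\sum_i|K_i|$ and $m'\le m$. By
(\ref{eq:count}), and by Lemma \ref{lem:gap} with $\lambda r^2$ in place of
$r^2$,
\begin{equation}\label{eq:budget}
\max\{Q(\C),\,nr^2\}\le\lambda n'r^2\le mg^2/k^3 .
\end{equation}
Since $n\ge km$, this also gives $r\le g/k^2$.

By (\ref{eq:small}) and Lemma \ref{lem:near}, a run returns $\C$ if its
seeds fall into distinct cores. By (\ref{eq:count}), the first seed falls
into a core with probability at least $1-\fp$. Suppose that the current
seeds $Z$ lie in distinct cores, and let $U\ne\emptyset$ index the unseeded
clusters. Put
\[
a_i=\dist(\mu_i,Z)-r_i\ge g\quad(i\in U),\qquad
G=\sum_{i\in U}n_ia_i^2\ge mg^2 .
\]
For $i\in U$, every point of $K_i$ has weight at least $a_i^2$. So the
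unseeded cores have total weight at least $(1-\fp)G$. To bound the weight of
$X$, apply (\ref{eq:centroid}) to each $C_i$ and the seed nearest to $\mu_i$.
With (\ref{eq:budget}) and $r_i\le a_i/k^2$ we obtain
\[
\Phi(Z)\le Q(\C)+nr^2+\sum_{i\in U}n_i(a_i+r_i)^2
\le\frac{2G}{k^3}+\Bigl(1+\frac1{k^2}\Bigr)^2G=(1+\eta)G,
\]
where $\eta=2k^{-2}+2k^{-3}+k^{-4}$. The next seed therefore falls into an
unseeded core with probability at least $(1-\fp)e^{-\eta}$. There are $k-1$
such steps, and
\[
(k-1)\eta=\frac2k-\frac2{k^3}+\frac{k-1}{k^4}<\frac2k .
\]
Multiplying the probabilities proves (i). Part (ii) follows from (i) by the
rejection argument in the proof of Theorem \ref{th:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof shows what each part of the basic criterion is needed for.
\begin{itemize}
\item Inequality (\ref{eq:gapA}) is never used. It follows from
(\ref{eq:gapB}) by Lemma \ref{lem:gap}, since $k(M+n)\le k^3n$.
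\item Optimality needs only $g>2r(1+\sqrt{n/m})$. For equal cluster sizes
this is a gap of order $r\sqrt k$, whereas (\ref{eq:gapB}) asks for order
$rk^2$. The surplus serves to make random seeding reliable.
\item Both recovery bounds count only runs that reach $\C$ in the first
assignment. For the purposes of the test, each run may be cut off there,
after $O(nkd)$ operations.
\item The basic criterion can also be decided with certainty. Choose each
new seed as a point farthest from the earlier ones, as Gonzalez \cite{G}
does. If a separated partition exists, seeded clusters lie within $2r$ of
the seeds, and unseeded ones are at distance at least $g>2r$. So every
cluster gets one seed, and Lemma \ref{lem:near} recovers the partition.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

The a posteriori clusterability theorem for $k$-means++ follows from the
centroid identity, the triangle inequality and a union bound. The same tools
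give recovery in the core variant, where global optimality requires an
additional margin. The practical limitations of the criteria remain. The
gaps are large, and for fixed $\fp>0$ our bound on the number of runs, like
the one in \cite{K}, is exponential in $k$.

\end{document}
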